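# Tight vertex bounds for compact integral affine reductions of limited-capacity many-to-many matching to the assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given two sets $A$ and $B$ with $|A|+|B|=n$, a *limited-capacity many-to-many matching* (LCMM) pairs every element $v$ with between $1$ and $Cap(v)$ elements of the other set. The standard reduction of minimum weight LCMM to the assignment problem makes $Cap(v)$ copies of each $v$, and may have $\Theta(n^2)$ vertices. We determine how far this number can be lowered by reductions that choose their graph without seeing the weights, use at most $2^{n/100}$ edges, have edge weights affine in the input weights, and never underestimate the optimum. With integer coefficients and error probability $\varepsilon\in[0,1/2]$, the worst-case number of vertices is $\Theta(n^2/\sqrt{1+\varepsilon n})$. Thus copying is optimal without error, while constant error gives $\Theta(n^{3/2})$. With real coefficients we prove $\Omega(n^2/\log n)$ for error $0$ and $\Omega(n^{3/2}/\log n)$ for error $1/2$.

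## 1 Introduction

Let $A$ and $B$ be disjoint sets with $|A|+|B|=n$. A *many-to-many matching* (MM) is a set of pairs from $A\times B$ in which every element occurs. If each element $v$ occurs at most $Cap(v)$ times, it is a *limited-capacity MM* (LCMM). MMs serve to measure distances between point sets [2], and capacities express limits such as the load of a base station [8]. Given non-negative weights $W(a,b)$, we seek an LCMM of minimum weight. Negating the weights gives the maximum weight problem of [8].

Such problems are commonly reduced to the *assignment problem*, that is, to minimum weight perfect matching in a bipartite graph. Without capacities, Eiter and Mannila [2] do this with $O(n)$ vertices. With capacities, one makes $Cap(v)$ copies of each $v$, an idea that goes back to Tutte [10]. Rajabi-Alni and Minaei-Bidgoli [8] use such a graph, which can have $\Theta(n^2)$ vertices. To reach $O(n^3)$ time, they alter the Hungarian algorithm so that it treats the free copies of an element as one vertex. A much smaller graph would make this alteration unnecessary, since it could be handed to any assignment solver.

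In this paper, we determine how small the graph can be for *affine reductions*. The graph may depend arbitrarily on the capacities and on random choices, but not on $W$. Its edge weights are affine functions of $W$, and parallel edges are allowed. Its optimum must never be below the LCMM optimum, and must equal it with probability at least $1-\varepsilon$. The constructions of [2] and [8] are of this kind. For graphs with at most $2^{n/100}$ edges, we obtain the following worst-case numbers of vertices.

| Error | Integer coefficients | Real coefficients |
|---|---|---|
| $0$ | $\Theta(n^2)$ | $\Omega(n^2/\log n)$ |
| $1/2$ | $\Theta(n^{3/2})$ | $\Omega(n^{3/2}/\log n)$ |
| any $\varepsilon\in[0,1/2]$ | $\Theta(n^2/\sqrt{1+\varepsilon n})$ | $\Omega(n^{3/2}/\log n)$ |

For error $0$ and integer coefficients, the graph of [8] is optimal on our instances up to a factor $1+O(1/n)$. Even with error $1/2$, the cost matrix of an integer-coefficient reduction has $\Omega(n^3)$ entries in the worst case. So writing out this matrix cannot beat the cubic bound of [8], whichever solver is called. These are bounds on reductions, not on all algorithms. For polynomially bounded integer weights, minimum cost flow solves LCMM in $n^{2+o(1)}$ time [1].

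The closest earlier work concerns extended formulations. Grochow [5] derives lower bounds for monotone projections of the permanent, including the tropical permanent, from extension complexity. The LCMM polytope has $O(n^2)$ facets, so that method gives at most a linear vertex bound here. To our knowledge, no superlinear bound was known.

Fiorini and Pashkovich [3] prove exponential bounds for formulations by a single path in a network, and propose studying richer tools such as matchings and capacitated flows. Hertrich and Stargalla [6] prove exponential bounds for tropical circuits with positive scalars. In both models the assignment problem itself needs exponential size, so those bounds do not apply to our reductions.

We adapt three devices from [3]: making the coefficients non-negative, labeling the vertices by valid constraints, and counting the matchings compatible with a label. Our upper bound uses the birthday estimate familiar from perfect hashing [4]; hashing was used to build extended formulations in [7].

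We first define the model and recall the copying construction. Then we prove the upper and lower bounds.

## 2 Preliminaries

Fix $A$, $B$ and capacities $Cap(v)\le n$ that admit an LCMM. Let $opt(W)$ be the minimum weight of an LCMM.

A *gadget* is a bipartite multigraph $H$ with sides $U,V$ of equal size, in which each edge $e$ has a weight of the form
$$g_0(e)+\langle g(e),W\rangle,\qquad g_0(e)\in\mathbb R,\quad g(e)\in\mathbb R^{A\times B}.$$
Let $val_H(W)$ be the minimum weight of a perfect matching, or $\infty$ if there is none. We require
$$val_H(W)\ge opt(W)\qquad\text{for all }W\ge0.$$
The *order* of $H$ is $|U|$. The gadget is *integral* if all $g(e)$ are integer vectors. A function on edges is extended to matchings by summation.

A *reduction with error $\varepsilon$* is a probability distribution on gadgets such that $\Pr[val_H(W)=opt(W)]\ge1-\varepsilon$ for each $W\ge0$. Its order and number of edges are the maxima over its gadgets, and it is integral if they all are. Deterministic exact reductions have error $0$. Some limit on the number of edges is necessary, since one parallel edge for each LCMM gives order $1$.

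We use two classical results.

**Theorem 1** (Egerváry; see [9, Chapter 17]). *Let $f$ be real edge weights on a bipartite multigraph with sides $U,V$ that has a perfect matching. There is a labeling $l$ with $l(u)-l(v)\ge f(e)$ for all edges $e=(u,v)$, such that $\sum_U l-\sum_V l$ is the maximum weight of a perfect matching. If $f$ is integral, $l$ can be chosen integral. A perfect matching has maximum weight exactly when all its edges satisfy equality.*

**Theorem 2** (Zykov [11]). *A graph with $q$ vertices and clique number $a\ge k$ has at most $\binom ak(q/a)^k$ cliques of size $k$.*

We now describe the copying construction, in a form that allows copies to be shared. Take sets $A',B'$ of *slots*. Give each $a\in A$ a set $\Gamma(a)\subseteq A'$ and each $b\in B$ a set $\Gamma(b)\subseteq B'$, with $|\Gamma(v)|\le Cap(v)-1$. Add further slots until $U=A\cup A'$ and $V=B\cup B'$ have equal size.

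For each pair $(a,b)$, add edges of weight $W(a,b)$ from $a$ to all of $\{b\}\cup\Gamma(b)$, and from all of $\Gamma(a)$ to $b$. Join $A'$ to $B'$ completely with weight zero. Disjoint sets $\Gamma(v)$ of size $Cap(v)-1$ give the graph of [8] with its sides equalized, which we call the *copying graph*.

**Lemma 1.** *This graph $H$ is an integral gadget. Let $L$ be an inclusion-minimal optimal LCMM for $W$. If $\deg_L(v)-1$ slots can be chosen from each $\Gamma(v)$ with no slot chosen twice, then $val_H(W)=opt(W)$.*

*Proof.* An edge created for $(a,b)$ has one end in $\{a\}\cup\Gamma(a)$ and the other in $\{b\}\cup\Gamma(b)$. Hence the pairs of a perfect matching respect the capacities, and they cover $A\cup B$. Deleting repetitions does not increase their weight, so $val_H\ge opt$.

By minimality, every pair of $L$ has an end of degree one, so $L$ consists of disjoint stars. In each star, match one leaf to the center and the other leaves to the chosen slots of the center. Equally many slots remain on the two sides, and they can be matched at weight zero. ∎

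## 3 The order of LCMM reductions

We begin with the upper bound.

**Lemma 2.** *For every $\varepsilon\in[0,1/2]$ there is an integral reduction with error $\varepsilon$, order $O(n^2/\sqrt{1+\varepsilon n})$ and $O(n^4)$ edges.*

*Proof.* For $\varepsilon<1/n$, use the copying graph. Otherwise let $h=\lceil\sqrt{n/\varepsilon}\rceil$. Give each $v$ its own $\min(h,Cap(v)-1)$ slots. On each side, also create a cyclically ordered pool of $nh$ slots. If $Cap(v)-1>h$, give $v$ an interval of $Cap(v)-1-h$ pool slots with an independent uniform starting point. The order is at most $n(2h+1)$, and there are $O(n^4)$ edges.

Fix $W$ and $L$ as in Lemma 1. Each $v$ uses its own slots first, and then the first $r_v=\max(0,\deg_L(v)-1-h)$ slots of its interval. Since $\sum_v(\deg_L(v)-1)\le n$, we have $\sum_v r_v\le n$, and at most $n/h$ of the $r_v$ are positive. Two used intervals meet with probability at most $(r_v+r_{v'})/(nh)$. So some slot is chosen twice with probability at most $(n/h)\cdot n/(nh)\le\varepsilon$. ∎

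For the lower bounds, let $c\ge1$ and $t\ge k$ be integers. The instance $G(c,k,t)$ has $A=I\cup P$ and $B=K\cup Q$, where
$$|I|=2kc,\qquad |K|=kc,\qquad |Q|=t,\qquad P=\{p_j:j\in Q\}.$$
The elements of $Q$ have capacity $c+1$, and all others have capacity $1$. The copying graph has order $t(c+1)+kc$. Throughout, $k$ is at least a sufficiently large absolute constant.

We call the elements of $I$ *rows*. A *placement* is a map $\sigma:I\to K\cup Q$ that sends exactly one row to each element of $K$, and either $0$ or $c$ rows to each element of $Q$. It uses a set $J(\sigma)\subseteq Q$ of size $k$, and it defines the LCMM
$$L_\sigma=\{(i,\sigma(i)):i\in I\}\cup\{(p_j,j):j\in Q\}.$$

For a $k$-set $J\subseteq Q$, put $X_J=I\cup K\cup J$. The *blocks* of $\sigma$ are the sets $\beta=\{y\}\cup\sigma^{-1}(y)$ with $y\in K\cup J(\sigma)$. They partition $X_{J(\sigma)}$. Such a block is *balanced* for a vector $x$ if
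$$\varphi_\beta(x):=x_y-\sum_{i\in\beta\cap I}x_i=0.$$
Let $\mathbf d$ be the vector equal to $1$ on $I\cup K$ and to $c$ on $Q$; we use the same symbol for its restrictions. Every block is balanced for $\mathbf d$.

The proof has three steps. Step I labels the vertices of a gadget by vectors. Step II shows that the relevant labels are close together unless the gadget can be split. Step III recovers from close labels a set of $c$ vertices acting as the copies of each $j\in Q$.

### Step I. Labeling a gadget

We shall delete some blocks later. We therefore allow all parameters with
$$|I|=|K|+kc,\qquad |K|\ge kc/2,\qquad |Q|\ge k,$$
and define placements and blocks as above.

A *system* consists of a bipartite multigraph with sides $U,V$, a label $l(w)\in\mathbb R^{I\cup K\cup Q}$ for each vertex $w$, a nonempty family $F$ of placements, and a perfect matching $M_\sigma$ for each $\sigma\in F$. For $e=(u,v)$ with $u\in U$, write $\Delta(e)=l(u)-l(v)$. Whenever $e\in M_\sigma$, we require:

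- **(S1)** $\Delta(e)\ge0$.
- **(S2)** Every block of $\sigma$ is balanced for $\Delta(e)$.
- **(S3)** If $y\in K$ and $\Delta_y(e)>0$, then $\sigma^{-1}(y)$ is determined by $e$ and $y$.

The *total* of a vertex set $S$ is $\sum_{S\cap U}l-\sum_{S\cap V}l$. If no edge of $M_\sigma$ leaves $S$, this is the sum of $\Delta(e)$ over the edges of $M_\sigma$ in $S$, and so it is non-negative. The total of the system is that of $U\cup V$. The system is *nontrivial* if its total is nonzero on some row.

Let $W_\sigma$ equal $1$ on $L_\sigma$ and $2$ elsewhere.

**Lemma 3.** *Let $H$ be a gadget for $G(c,k,t)$, and suppose that $F=\{\sigma:val_H(W_\sigma)=opt(W_\sigma)\}$ is nonempty. Then a spanning subgraph of $H$ carries a system with family $F$ whose total is $1$ on every row. If $H$ is integral, so are the labels.*

*Proof.* Let $M$ be a perfect matching. Taking $W=0$ gives $g_0(M)\ge0$. Scaling $W$ to infinity gives $\langle g(M),W\rangle\ge opt(W)$ for all $W\ge0$. By separation, $g(M)$ is a convex combination of incidence vectors of LCMMs plus a non-negative vector.

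For $\sigma\in F$, let $M_\sigma$ be optimal for $W_\sigma$. As $W_\sigma$ is positive and $L_\sigma$ is its unique optimum, $g(M_\sigma)$ is the incidence vector of $L_\sigma$.

Let $W_0$ equal $1$ on $I\times B$ and on the pairs $(p_j,j)$, and $2$ elsewhere. The minimum of $\langle g(M),W_0\rangle$ is $|A|$, and every $M_\sigma$ attains it. By Theorem 1, we can delete edges so that exactly the minimizing perfect matchings remain. For each of them, $g(M)$ is a convex combination of LCMMs that contain all pairs $(p_j,j)$.

Next we make every $g(e)$ non-negative. For a pair $(a,b)$, apply Theorem 1 to $-g_{ab}$. The resulting labeling $l'$ has $\sum_Ul'-\sum_Vl'\le0$. Raise one label in $U$ to make this difference zero, and replace $g_{ab}(e)$ by $g_{ab}(e)+l'(u)-l'(v)\ge0$. This preserves integrality and changes no $g(M)$. Now $g(e)$ is supported on $L_\sigma$ whenever $e\in M_\sigma$.

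For $y\in I\cup K\cup Q$, let $f_y(e)$ be the sum of the entries of $g(e)$ at the pairs of $I\times B$ containing $y$. Let $l_y$ be the labeling of Theorem 1 for $f_y$. Then $\Delta_y(e)\ge f_y(e)\ge0$, which gives (S1).

Every perfect matching has $f_y(M)\le\mathbf d_y$, with equality if $M=M_\sigma$ and $y\in X_{J(\sigma)}$. In that case $M_\sigma$ maximizes $f_y$, so $\Delta_y(e)=f_y(e)$ on all its edges. This gives (S2), (S3) and the stated total. ∎

We use two operations on systems.

- A vertex set is *closed* if no edge of any $M_\sigma$ leaves it. We may restrict a system to a closed set.
- To *fix* a block $\beta$ of some $\sigma\in F$, keep only the placements having this block, and delete the coordinates in $\beta$. This lowers either $|K|$, or both $k$ and $|Q|$, by one. By (S2), each *fiber* $\{w:\varphi_\beta(l(w))=\text{const}\}$ of the old labels becomes closed.

Starting from $G(c,k,t)$, we shall fix at most $k/2$ blocks. Hence the conditions on the parameters persist, and $k$ and $|K|$ keep at least half of their initial values.

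### Step II. Splitting a system

The *density* of a set of placements with $J(\sigma)=J$ is its fraction among all such placements. Write $F_J=\{\sigma\in F:J(\sigma)=J\}$, and call $J$ *dense* if $F_J$ has density at least $1/8$. For $x\in\mathbb R^{X_J}$, let $dist(x)$ be the least number of nonzero coordinates of $x-\tau\mathbf d$ over all real $\tau$.

**Lemma 4.** *For every $\eta>0$ there is a $C$ such that the following holds for all large $k$. Let $p\in\{1,3\}$, and let $x\in\mathbb R^{X_J}$ have $dist(x)\ge p$. Then there is $T\subseteq X_J$ with $|T|\le C$ such that, with probability at least $1-\eta$, a uniform placement with $J(\sigma)=J$ has $p$ blocks that meet $T$ and are unbalanced for $x$.*

*Proof.* Choose $C_0$ so that a binomial variable with parameters $C_0$ and $1/7$ is below $3$ with probability at most $\eta$. Put $C=C_0+3$. After subtracting a multiple of $\mathbf d$, we may assume that $0$ is a most frequent value of $x$ on $K$. Two given coordinates lie in the same block with probability at most $c/|I|\le1/k$. There are three cases.

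- *At least $C_0$ rows are nonzero.* Let $T$ consist of $C_0$ of them, and reveal their images in turn. For $i\in T$, at least $|K|/2$ elements $y\in K$ have $x_y\ne x_i$. Since $|I|\le3|K|$, row $i$ goes to such an element with conditional probability at least $(|K|/2-C_0)/|I|\ge1/7$. Each success gives a new unbalanced block.
- *Fewer than $C_0$ rows, but at least $p$ coordinates of $K\cup J$, are nonzero.* Let $T$ consist of $p$ of the latter. With probability at least $1-3C_0/k$, their blocks contain no nonzero row, and so are unbalanced.
- *Otherwise,* the support $T$ of $x$ has between $p$ and $C$ elements. With probability at least $1-C^2/k$ they lie in distinct blocks, all of which are then unbalanced. ∎

We use Lemma 4 only with finitely many absolute constants $\eta$. By (S2), all blocks of all $\sigma\in F_J$ are balanced for the total of the system. The case $p=1$ therefore gives the following.

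**Observation 1.** *If $F_J$ has density at least a fixed positive constant and $k$ is large enough, then on $X_J$ the total of the system is a non-negative multiple of $\mathbf d$.*

Let $l^J(w)$ be the restriction of $l(w)$ to $X_J$, and define
$$D_J(x)=|\{u\in U:l^J(u)=x\}|-|\{v\in V:l^J(v)=x\}|.$$
A point $x$ with $D_J(x)\ne0$ is an *atom*. Call $J$ *tame* if $dist(x-x')\le2$ for all atoms $x,x'$ of $D_J$.

For $\sigma\in F_J$, an edge $e\in M_\sigma$ is *active* if $\Delta_i(e)>0$ for some row $i$. By (S1) and (S2), the two ends of an inactive edge have the same $l^J$. Hence every atom is the label of an end of an active edge of $M_\sigma$.

A block $\beta$ *splits* the system if two of its fibers each have nonzero total on $I\setminus\beta$. Fixing $\beta$ and keeping the smaller of these fibers then gives a nontrivial system of at most half the order.

**Lemma 5.** *There is an absolute constant $\gamma>0$ with the following property. If $J$ is dense and not tame, then there is $y\in X_J$ such that, for at least a $\gamma$ fraction of the $\sigma\in F_J$, the block of $\sigma$ containing $y$ splits the system.*

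*Proof.* Take atoms with $dist(x-x')\ge3$, and apply Lemma 4 to $x-x'$ with $p=3$ and $\eta=1/16$. At least half of the $\sigma\in F_J$ have three unbalanced blocks meeting $T$.

For such a $\sigma$, choose active edges $e,e'\in M_\sigma$ having ends labeled $x,x'$, respectively. Choose rows $i,i'$ with $\Delta_i(e)>0$ and $\Delta_{i'}(e')>0$. One of the three blocks, say $\beta$, contains neither $i$ nor $i'$. Since $\varphi_\beta(x)\ne\varphi_\beta(x')$, the edges $e,e'$ lie in different fibers. No edge of $M_\sigma$ leaves a fiber, so these two fibers have positive totals at $i$ and $i'$, respectively. Thus $\beta$ splits. Averaging over $T$ gives the claim with $\gamma=1/(2C)$. ∎

**Observation 2.** *If the labels are integral and the total is $1$ on every row, then every dense $J$ is tame.*

*Proof.* Otherwise take $y$ from Lemma 5, and group the placements with $J(\sigma)=J$ by their block containing $y$. For some splitting block $\beta$, at least a $\gamma/8$ fraction of its group lies in $F$. Fix $\beta$. By Observation 1, each of the two fibers has a positive integer total on every remaining row. The other fibers have non-negative totals. So the total of the system is at least $2$ on these rows, a contradiction. ∎

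### Step III. Recovering the copies

**Lemma 6.** *Consider a nontrivial system with at most $2^{|K|/7}$ edges, and a nonempty family $\mathcal J$ of dense tame sets. There are vertex sets $Z_j$, for $j\in\bigcup\mathcal J$, such that:*

1. *they all lie on the same side, and $|Z_j|\ge c$;*
2. *$Z_j\cap Z_{j'}=\emptyset$ whenever $j\ne j'$ belong to a common member of $\mathcal J$.*

*Proof.* Discard the placements with $J(\sigma)\notin\mathcal J$. For $\sigma\in F_J$, draw an arc from $l^J(u)$ to $l^J(v)$ for every active edge $(u,v)\in M_\sigma$. This digraph is acyclic by (S1), and outdegree minus indegree equals $D_J$. So its arcs can be partitioned into paths, each leading from an atom with $D_J>0$ to an atom with $D_J<0$. Call these paths the *routes* of $\sigma$.

**(a) We may assume that each route changes only two coordinates, $i$ and $\sigma(i)$.** Say that a vector has *main value* $\tau$ if it equals $\tau$ on more than two thirds of $K$. If $x$, $x'$ and $x+x'$ all have main values, the third is the sum of the first two, because the three sets of coordinates intersect.

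Discard $\sigma$ if either of the following happens:

- some difference of two vertex labels has no main value, although all blocks of $\sigma$ are balanced for it;
- for some $e\in M_\sigma$, the vector $\Delta(e)$ has a nonzero main value.

Suppose $x$ has no main value. Then there is a set of values whose preimage $K_1\subseteq K$ has size between $|K|/3$ and $2|K|/3$. If all blocks are balanced for $x$, then $\sigma^{-1}(K_1)$ is determined by $\sigma^{-1}(K)$. Given $\sigma^{-1}(K)$, a uniform placement with $J(\sigma)=J$ maps it to $K$ by a uniform bijection. So the event has probability at most
$$\binom{|K|}{|K_1|}^{-1}\le2^{-|K|/3}.$$

Suppose next that $\Delta(e)$ has a nonzero main value. Choose a set $K_1\subseteq K$ of $\lceil|K|/3\rceil$ coordinates taking this value. By (S3), the condition $e\in M_\sigma$ determines $\sigma^{-1}(K_1)$, so the same bound applies.

With $m$ edges there are at most $2m$ vertices. For each $J$, the discarded density is thus at most
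$$(4m^2+m)2^{-|K|/3}\le5\cdot2^{-|K|/21}\le1/16.$$
From now on $F$ is the remaining family. Each $F_J$ with $J\in\mathcal J$ has density at least $1/16$.

Let $x^0,\dots,x^r$ be a route of $\sigma\in F$. Each $x^0-x^s$ is a difference of labels for which all blocks are balanced, so it has a main value. Each step $x^{s-1}-x^s$ has main value $0$. By induction, $x^0-x^r$ has main value $0$. By tameness it therefore has at most two nonzero coordinates. It is non-negative and nonzero, and all blocks are balanced for it. Hence
$$x^0-x^r=\alpha(\mathbf 1_i+\mathbf 1_{\sigma(i)})$$
for some row $i$ and some $\alpha>0$, where $\mathbf 1_y$ denotes a unit vector. By (S1), no other coordinate changes along the route. We call it a *route of row $i$*.

**(b) We may assume that any two atoms differ in at most two coordinates.** The system is nontrivial, so some $x^*\in\mathbb R^{I\cup K}$ occurs as a restricted label a different number of times in $U$ and in $V$. For every $J$, this $x^*$ extends to an atom of $D_J$.

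Define the *level* of a point $x$, or of a vertex labeled $x$, as the main value of $x-x^*$, if it exists. By tameness, each atom differs from $x^*$ on $K$ by a constant, with at most two exceptions. By (a), all points of a route therefore have a level, and it is the same for all of them.

Consider the connected components of $\bigcup_{\sigma\in F}M_\sigma$. Call a component *idle* if its total is zero on $I$. For any $\sigma\in F$, this is equivalent to containing no active edge of $M_\sigma$. So idle components contribute zero to $D_J$ for every $J\in\mathcal J$. In any other component all vertices have one common level, because active edges lie on routes and inactive edges preserve the label on $K$.

Keep only the non-idle components of one level. The system stays nontrivial, and its atoms and routes are the old ones of that level. By tameness, any two atoms of $D_J$ now differ in at most two coordinates. By Observation 1, every $\sigma\in F$ has a route of every row.

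**(c) The atoms have a common center.** Fix $J\in\mathcal J$ and $\sigma\in F_J$. We claim that there is a point $z^J$ from which every atom of $D_J$ differs in at most one coordinate.

Let $x,x'$ be the ends of a route of row $i$, and put $Y=\{i,\sigma(i)\}$. Call an atom *outer* if it differs from $x$ outside $Y$. An outer atom is within Hamming distance two of both $x$ and $x'$. Hence it differs from them in exactly one coordinate outside $Y$. On $Y$, it agrees with $x$ in one coordinate and with $x'$ in the other. This leaves two patterns on $Y$. They differ in both coordinates, so outer atoms with different patterns must agree outside $Y$.

Take a row in another block. The ends of one of its routes differ from each other in two coordinates outside $Y$. They are therefore both outer, and they have the same pattern. Every outer atom differs outside $Y$ from one of them, so all outer atoms have this pattern.

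Let $z^J$ have this pattern on $Y$ and agree with $x$ elsewhere. Outer atoms differ from $z^J$ in one coordinate. Any other atom differs from an outer atom outside $Y$, and hence from $z^J$ in at most one coordinate of $Y$. This proves the claim.

Consequently, for every $\sigma\in F_J$, each route of row $i$ has one of two types, with $\alpha>0$:
$$\text{type 1: from }z^J+\alpha\mathbf 1_i\text{ to }z^J-\alpha\mathbf 1_{\sigma(i)},$$
$$\text{type 2: from }z^J+\alpha\mathbf 1_{\sigma(i)}\text{ to }z^J-\alpha\mathbf 1_i.$$

Moreover, for $J,J'\in\mathcal J$, the centers agree on $X'=X_J\cap X_{J'}$. Indeed, summing $D_J$ or $D_{J'}$ over the coordinates outside $X'$ gives the same function. For each row $i$, some atom of $D_J$ differs from $z^J$ exactly at $i$, and no other atom has the same restriction to $X'$. This restriction is thus also the restriction of an atom of $D_{J'}$, so it differs from $z^{J'}$ in at most one coordinate. If the centers differed at $y\in X'$, these restrictions would coincide for all rows $i\ne y$, which is false. We may therefore write $z_y$ without a superscript.

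**(d) The sets $Z_j$.** For $J\in\mathcal J$, define
$$\nu_i=\sum_{x:\,x_i>z_i}D_J(x)\quad(i\in I),\qquad \nu_y=-\sum_{x:\,x_y<z_y}D_J(x)\quad(y\in K\cup J).$$
For every $\sigma\in F_J$, each coordinate of $\nu$ counts the routes of type 1 that change that coordinate. So all blocks of $\sigma$ are balanced for $\nu$. By Lemma 4, $\nu=\lambda\mathbf d$ for an integer $\lambda\ge0$. The formula for $\nu_i$ shows that $\lambda$ does not depend on $J$.

Suppose $\lambda\ge1$, and put $Z_j=\{v\in V:l_j(v)<z_j\}$. Then $|Z_j|\ge\nu_j\ge c$. For distinct $j,j'\in J$, consider
$$S=\{w\in U\cup V:\ l_j(w)<z_j\text{ and }l_{j'}(w)<z_{j'}\}.$$
Take $\sigma\in F_J$. No point of a route differs from the center in both $j$ and $j'$. So $M_\sigma$ matches $S$ to itself by inactive edges, and $|S\cap U|=|S\cap V|$.

By (S1), every matching $M_{\sigma'}$ with $\sigma'\in F$ sends $S\cap U$ into $S\cap V$, and hence onto it. Thus $S$ is a union of components. They contain no active edge of $M_\sigma$, so they are idle. We removed the idle components in (b), so $S=\emptyset$. In particular, $Z_j\cap Z_{j'}=\emptyset$.

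If $\lambda=0$, all routes have type 2. Put $Z_j=\{u\in U:l_j(u)>z_j\}$. The routes of the $c$ rows sent to $j$ start at distinct vertices of $Z_j$, so $|Z_j|\ge c$. Disjointness follows as before, with the inequalities reversed and the sides exchanged. ∎

**Lemma 7.** *Suppose a nontrivial system has order at most $N$ and at most $2^{|K|/7}$ edges. If at least a fraction $\theta>0$ of the $k$-subsets of $Q$ are dense and tame, then*
$$\frac cN\le\frac1{|Q|}+\frac{\ln(1/\theta)}{\binom k2}.$$

*Proof.* Join two elements of $Q$ if they lie in a common dense tame set. Let $q=|Q|$, and let $a\ge k$ be the clique number of this graph. By Lemma 6, $a\le N/c$. By Theorem 2,
$$\theta\le\frac{\binom ak(q/a)^k}{\binom qk}=\prod_{s=0}^{k-1}\frac{1-s/a}{1-s/q}\le\exp\left(-\binom k2\Big(\frac1a-\frac1q\Big)\right).$$
Take logarithms and use $c/N\le1/a$. ∎

We can now prove the main theorems. Given a large $n$ and some $k=o(n)$, we always choose
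$$t=\lfloor n/4\rfloor,\qquad c=\lfloor n/(6k)\rfloor.$$
Then $G(c,k,t)$ has at most $n$ elements, and $kc\ge n/7$. Hence $2^{n/100}\le2^{|K|/7}$, even after $k/2$ blocks have been fixed. By averaging, a reduction with error $\varepsilon$ has a gadget whose family $F$ in Lemma 3 contains at least a $1-\varepsilon$ fraction of all placements. Both proofs start from the system of this gadget.

**Theorem 3.** *Let $n$ be large and $0\le\varepsilon\le1/2$. In the worst case over feasible instances with at most $n$ elements, the least order of an integral reduction with error $\varepsilon$ and at most $2^{n/100}$ edges is*
$$\Theta\!\left(\frac{n^2}{\sqrt{1+\varepsilon n}}\right),$$
*with absolute implied constants. For $\varepsilon=0$, there are instances on which the copying graph has order $\Theta(n^2)$ and is optimal among these reductions up to a factor $1+O(1/n)$.*

*Proof.* The upper bound is Lemma 2. For the lower bound, take $k=k_0+\lceil\sqrt{\varepsilon n}\rceil$ with $k_0$ a large constant, and consider a reduction of order $N$.

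At most an $8\varepsilon/7$ fraction of the sets $J$ are not dense. By Observation 2, the dense ones are tame. Since $-\ln(1-8\varepsilon/7)\le3\varepsilon$, Lemma 7 gives
$$\frac cN\le\frac1t+\frac{3\varepsilon}{\binom k2}=O(1/n).$$
Thus $N=\Omega(cn)=\Omega(n^2/k)$, as required. For $\varepsilon=0$ we get $N\ge tc$, while the copying graph has order $tc+t+kc=tc\,(1+O(1/n))$. ∎

**Theorem 4.** *Let $n$ be large, and consider reductions with arbitrary real coefficients and at most $2^{n/100}$ edges. Some instance with at most $n$ elements requires order $\Omega(n^2/\log n)$ for error $0$. Some such instance requires order $\Omega(n^{3/2}/\log n)$ for error $1/2$.*

*Proof.* We may assume that the order $N$ is at most $n^2$.

*Error $0$.* Take $k=\lceil4\log_2n\rceil$. The family $F$ contains all placements, and fixing blocks preserves this property. While some $J$ is not tame, Lemma 5 supplies a splitting block. Fix it and pass to a nontrivial system of at most half the order. This happens at most $\log_2N\le k/2$ times. Lemma 7 with $\theta=1$ then gives
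$$N\ge(t-k/2)\,c=\Omega(n^2/\log n).$$

*Error $1/2$.* Take $k=\lceil\sqrt n\log_2n\rceil$ and $r=\lceil(8/\gamma)\log_2n\rceil\le k/2$. Draw $\sigma$ uniformly from $F$ and repeat the following, where $J$ is the part of $J(\sigma)$ not yet deleted. All choices are made by a fixed rule.

1. If $J$ is not dense in the current system, or $r$ blocks have been fixed, stop with failure.
2. If $J$ is tame, stop with success.
3. Take $y$ from Lemma 5, and fix the block of $\sigma$ containing $y$. If this block splits the system, also pass to a nontrivial fiber of at most half the order.

The system stays nontrivial; for a block that does not split, this follows from Observation 1. The state depends only on $J(\sigma)$ and the blocks fixed so far. Given the state, $\sigma$ is uniform in the current $F_J$.

Distinct final states describe disjoint sets of placements. Since the initial $F$ contains at least half of all placements, failure through low density has probability at most $(1/8)/(1/2)=1/4$.

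Each execution of line 3 splits with conditional probability at least $\gamma$, and at most $\log_2N$ splits can occur. The expected number of executions is therefore at most $(\log_2N)/\gamma\le r/4$. So $r$ executions occur with probability at most $1/4$. Hence at least half of $F$, and at least a quarter of all placements, succeed.

For a successful run, record the coordinates $y$ in order, which of their blocks split, and one surviving vertex. There are at most $2N(2n+1)^r$ records. So some record is shared by at least a fraction
$$\theta=\frac1{8N(2n+1)^r}$$
of all placements, and $\ln(1/\theta)=O(\log^2n)$.

Group the placements whose blocks cover the recorded coordinates according to the blocks that contain these coordinates. In some group, at least a fraction $\theta$ succeed with this record. All these runs end in the same system. Indeed, they fix the same blocks, and they keep exactly the vertices that lie in the fiber of the recorded vertex for each block marked as splitting.

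The group corresponds bijectively to all placements for the parameters of this system, and each set $J$ accounts for equally many of them. So at least a fraction $\theta$ of its sets $J$ are dense and tame. Lemma 7 gives
$$\frac cN\le\frac1{t-r}+O\!\left(\frac{\log^2n}{k^2}\right)=O(1/n).$$
Therefore $N=\Omega(cn)=\Omega(n^{3/2}/\log n)$. ∎

We do not know whether the logarithmic factors in Theorem 4 can be removed. The proofs do not cover non-bipartite gadgets, or gadgets that may underestimate the optimum.

## References

[1] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, *Proc. FOCS* (2022).

[2] T. Eiter and H. Mannila, Distance measures for point sets and their computation, *Acta Informatica* 34 (1997), 109–133.

[3] S. Fiorini and K. Pashkovich, Uncapacitated flow-based extended formulations, *Math. Program.* 153 (2015), 117–131.

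[4] M. L. Fredman, J. Komlós and E. Szemerédi, Storing a sparse table with $O(1)$ worst case access time, *J. ACM* 31 (1984), 538–544.

[5] J. A. Grochow, Monotone projection lower bounds from extended formulation lower bounds, *Theory of Computing* 13 (2017); arXiv:1510.08417.

[6] C. Hertrich and M. Stargalla, Tropical circuits with scalar multiplication gates, arXiv:2607.11540 (2026).

[7] V. Kaibel, K. Pashkovich and D. O. Theis, Symmetry matters for sizes of extended formulations, arXiv:0911.3712.

[8] F. Rajabi-Alni and B. Minaei-Bidgoli, An $O(n^3)$ time algorithm for the maximum-weight limited-capacity many-to-many matching, arXiv:1410.3408.

[9] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[10] W. T. Tutte, A short proof of the factor theorem for finite graphs, *Canad. J. Math.* 6 (1954), 347–352.

[11] A. A. Zykov, On some properties of linear complexes, *Mat. Sbornik* 24 (1949), 163–188.
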